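# A Sharp Threshold for the Convergence of Local Capture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Local Capture, the local search heuristic of Chen, Fain, Lyu and Munagala for proportionally fair clustering. Whenever $n/k$ of the $n$ points would all be more than $\rho$ times closer to some new center, the heuristic opens that center and closes the least demanded of the $k$ current ones. No termination guarantee was known for any $\rho$. We show that the threshold is exactly $3$. For $\rho\ge 3$, with a simple tie-breaking rule, Local Capture stops after $O(m+n\log m)$ swaps from any initial solution, where $m$ is the number of feasible centers. For every $\rho<3$ it can cycle forever from almost all initial solutions, on an instance that has an exactly proportional solution. Finally, we show that a different way of counting demand moves the threshold to exactly $1+\sqrt2$.

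## 1 Introduction

A clustering is proportional if no sufficiently large group of points can name a center that all of its members prefer. Chen, Fain, Lyu and Munagala [5] introduced this notion of fairness and gave two algorithms for it. Greedy Capture builds a solution from scratch and guarantees a $(1+\sqrt2)$-approximation. Local Capture starts from a random solution and repairs violations one at a time. It was the algorithm that found nearly exact proportional solutions in their experiments, but it came with no guarantee of stopping. We ask how strong a complaint must be for the process of granting complaints to end.

As a motivating example, suppose a city runs $k$ clinics and adopts the following policy. Any $1/k$ fraction of the residents may petition for a new site, provided that it divides the travel distance of every signatory by more than $\rho$. The city then moves its least used clinic to that site. This policy is Local Capture. It needs no central plan, and it changes nothing unless someone has a justified complaint. However, each move may hurt the users of the closed clinic, who can then join new petitions.

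One might expect the policy to settle once $\rho$ is large enough that a stable arrangement always exists. One might also suspect that it can cycle for every $\rho$, since it ignores how much the users of the closed clinic lose. Both guesses are wrong. The policy is guaranteed to settle exactly when $\rho\ge3$.

### 1.1 Preliminaries and Definition of Local Capture

We are given a set $\mathcal N$ of $n$ points, a set $\mathcal M$ of $m\ge 2$ feasible centers, an integer $k\le m$, and distances $d$ on $\mathcal N\cup\mathcal M$ that obey the triangle inequality. Points may share a location. A *solution* is a set $X\subseteq\mathcal M$ of $k$ *open* centers, and $D_i(X)=\min_{x\in X}d(i,x)$. We write $q=\lceil n/k\rceil$.

**Definition 1** ([5]). For $\rho\ge1$ and $y\in\mathcal M$, let $S_y=\{i\in\mathcal N:\rho\cdot d(i,y)<D_i(X)\}$. The center $y$ **blocks** $X$ if $|S_y|\ge q$. The solution $X$ is **$\rho$-proportional** if no center blocks it.

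An open center never blocks. Each point is *served* by a nearest open center, and the points served by $x$ form the *cluster* of $x$.

> **Algorithm 1: Local Capture** [5]
>
> 1. Start from a uniformly random solution $X$.
> 2. Scan $\mathcal M$ in order. Whenever the scanned center $y$ blocks $X$, choose $x^*\in X$ with a smallest cluster and set $X\gets (X\setminus\{x^*\})\cup\{y\}$.
> 3. Repeat Step 2 until a scan changes nothing, and return $X$.

We call one execution of Step 2 a *pass*, and one change of $X$ a *swap*. A swap from $X$ to $X'$ *hurts* point $i$ if $D_i(X')>D_i(X)$. Some care with ties is needed.

**Example 1.** On a line, put points at $0$ and $2$ and feasible centers at $0,1,2$, and let $k=2$. In each of the solutions $\{0,1\}$ and $\{1,2\}$, both clusters have size one and the closed center blocks. If the tie is always resolved by keeping center $1$, the algorithm alternates between these solutions for every $\rho$.

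We therefore adopt two conventions.

- A point with several nearest open centers is placed in just one of their clusters, chosen arbitrarily. (The pseudocode of [5] counts it in each.)
- If all clusters have exactly $n/k$ points, then $x^*$ is chosen so that its cluster meets $S_y$.

Neither convention has any effect when nearest centers are unique and $k$ does not divide $n$.

### 1.2 Results and Outline

In Section 2 we prove Theorem 1: for $\rho\ge3$, Local Capture terminates after $O(m+n\log m)$ swaps. The proof uses a potential that measures each point's distance on a logarithmic scale, in a unit particular to that point. If clusters are recomputed before the center to close is chosen, the bound becomes $O(m+k^2\log m)$.

In Section 3 we prove Theorem 2: for every $\rho<3$, Local Capture can run forever with probability arbitrarily close to one. The cycle does not rely on ties, and the instance has an exactly proportional solution. The threshold remains $3$ when $\mathcal N=\mathcal M$.

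In Section 4 we show that the gap between $3$ and $1+\sqrt2$ comes from the way demand is counted. We credit each center only with the points that asked for it and have not since asked for another. The resulting search always terminates if and only if $\rho\ge1+\sqrt2$ (Theorem 3). For this variant we prove termination but no polynomial bound.

### 1.3 Related Work

**Proportional Clustering.** Chen et al. [5] showed that $(1+\sqrt2)$-proportional solutions always exist, and that no factor below $2$ can be guaranteed. Micha and Shah [11] improved the guarantee in Euclidean spaces and trees. Aziz et al. [3] and Kellerhals and Peters [9] derived the factor $1+\sqrt2$ from axioms of multiwinner voting. Cookson, Deltl and Oh raised the lower bound to $2.1508$ [6], and proved that the factor $2$ is attainable when $\mathcal N\subseteq\mathcal M$ [7]. Local Capture cannot stop on an instance with no $\rho$-proportional solution. To our knowledge, nothing else was known about its termination.

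**Local Search.** Swap algorithms for $k$-median [1] and for individually fair clustering [10] accept a swap only if it improves an objective, so they cannot cycle. The same is true of the local search of Aziz et al. [2] for approval-based committees, whose progress of $n/k^2$ per swap has an analogue in our Corollary 1. Closest in form to Local Capture is an algorithm of Cevallos and Stewart [4] for approval ballots, which repeatedly replaces a committee member of least support. Local Capture has no built-in objective. The unit of distance in our potential is a variant of the neighborhood radius of Jung, Kannan and Lutz [8], built from the radii $R_y$ in the linear program of [5].

**Paths to Stability.** Whether satisfying blocking coalitions leads to a stable outcome is a classical question in matching. There the process can cycle, although some sequence of blocking pairs always reaches stability [12]. We ask when cycling is impossible.

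## 2 Convergence of Local Capture

We begin with the positive result. Throughout this section $\rho\ge3$ and $\Lambda=1+\lceil\log_\rho m\rceil$.

**Theorem 1.** *Let $\rho\ge3$. From any initial solution and for any scanning order, Local Capture makes at most $m$ swaps in its first pass and at most $n\Lambda$ swaps afterwards.*

The basic idea is that each swap helps more points than it hurts. We look for a scale on which every gain is worth at least one unit and every loss at most one.

Let $R_y$ be the smallest radius for which the ball $B(y,R_y)=\{j\in\mathcal N:d(j,y)\le R_y\}$ contains at least $q$ points. For $i\in\mathcal N$, define
$$r_i=\min_{y\in\mathcal M}\big(d(i,y)+R_y\big).$$
This quantity does not depend on the solution. By the triangle inequality, at least $q$ points lie within distance $r_i$ of $i$.

### 2.1 A Potential Function

**Lemma 1.** *If $y$ blocks $X$, then $D_i(X)>r_i$ for every $i\in S_y$.*

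*Proof.* Let $j$ be a point of $S_y$ farthest from $y$. Since $|S_y|\ge q$, we have $d(j,y)\ge R_y$. Since $d(i,y)<\frac13D_i(X)$,
$$3\,d(j,y)<D_j(X)\le d(j,y)+d(i,y)+D_i(X)<d(j,y)+\tfrac43D_i(X).$$
Hence $R_y<\frac23D_i(X)$, and $r_i\le d(i,y)+R_y<D_i(X)$. ∎

**Lemma 2.** *A swap from $X$ to $X'$ hurts fewer than $q$ points. Consequently, $D_i(X')\le D_i(X)+2r_i$ for every $i\in\mathcal N$.*

*Proof.* Every hurt point lies in the cluster of $x^*$ and outside $S_y$. If this cluster has fewer than $q$ points, the first statement follows. Otherwise all clusters have exactly $q=n/k$ points. In that case the cluster of $x^*$ meets $S_y$ by convention, and the statement follows again.

Among the points within distance $r_i$ of $i$ there is therefore a point $j$ that is not hurt. Then
$$D_i(X')\le r_i+D_j(X')\le r_i+D_j(X)\le 2r_i+D_i(X).\qquad∎$$

The initial distances may be arbitrarily large, but one pass brings them under control.

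**Lemma 3.** *The solution $X$ at the end of the first pass satisfies $D_i(X)\le\rho m\,r_i$ for every $i\in\mathcal N$.*

*Proof.* Let $y$ attain the minimum defining $r_i$, and let $Y$ be the solution just after $y$ is scanned. If $y$ was opened, then $D_i(Y)\le r_i$. Otherwise $y$ does not block $Y$, so some $j\in B(y,R_y)$ has $D_j(Y)\le\rho R_y$. In that case
$$D_i(Y)\le d(i,y)+R_y+\rho R_y\le(\rho+1)r_i.$$
At most $m-1$ swaps remain in the pass, so Lemma 2 gives $D_i(X)\le(\rho+2m-1)r_i$. This is at most $\rho m\,r_i$ because $(\rho-2)(m-1)\ge1$. ∎

*Proof of Theorem 1.* A pass contains at most $m$ swaps. From the end of the first pass onward, define the *level* of a point and the potential of a solution by
$$\ell_i(X)=\min\{\ell\in\mathbb Z_{\ge0}:D_i(X)\le\rho^\ell r_i\},\qquad \Phi(X)=\sum_{i\in\mathcal N}\ell_i(X).$$
By Lemma 3, every level is initially finite and at most $\Lambda$. This includes points with $r_i=0$. Now consider a swap from $X$ to $X'$ that opens $y$, and a point $i$ of level $\ell$.

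- If $i\in S_y$, then $\ell\ge1$ by Lemma 1, and $D_i(X')\le d(i,y)<\rho^{\ell-1}r_i$. The level falls by at least one.
- If $i$ is hurt, then $D_i(X')\le(\rho^\ell+2)r_i\le\rho^{\ell+1}r_i$ by Lemma 2. The level rises by at most one.
- In all other cases the level does not rise.

At least $q$ points are of the first kind and at most $q-1$ are of the second. Thus each swap lowers $\Phi$ by at least one. Since $\Phi$ is nonnegative and starts at no more than $n\Lambda$, the theorem follows. ∎

### 2.2 Opening Before Closing

A small change removes the dependence on $n$. In the *open-first* variant, we open $y$, recompute the clusters of the $k+1$ centers, and then close a center of $X$ with a smallest cluster. Ties may be broken arbitrarily.

**Corollary 1.** *For $\rho\ge3$, the open-first variant makes at most $k^2\Lambda$ swaps after its first pass.*

*Proof.* The new center serves at least $q$ points. Hence the closed center serves at most $(n-q)/k<q$ points, and only these can be hurt. So Lemmas 1–3 still hold, and each swap lowers $\Phi$ by at least $q-(n-q)/k\ge n/k^2$. ∎

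## 3 Cycling Below the Threshold

The proof of Theorem 1 needs $\rho\ge3$ both for the gains and for the losses. We now show that no other argument can do better.

**Theorem 2.** *Let $1\le\rho<3$ and $\epsilon>0$. There are an instance and a scanning order for which Local Capture runs forever with probability at least $1-\epsilon$ over the initial solution, however ties are broken. The instance has a $1$-proportional solution.*

The main step is the following lemma. In it, $q$ is simply an integer. We will afterwards pad the instance so that $q=\lceil n/k\rceil$.

**Lemma 4** (Proved in Section 3.1). *Let $1\le\rho<3$. There are integers $q>L\ge12$, a set of $n_0\ge9q$ points, and centers $h,c_1,\dots,c_L$ in a metric space, such that every point is within distance $9$ of $h$ and the following hold for every index $j$ modulo $L$.*

1. *At least $q$ points $i$ satisfy $\rho\cdot d(i,c_j)<D_i(\{h,c_{j-3},c_{j-2},c_{j-1}\})$.*
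2. *When exactly $h,c_j,c_{j+1},c_{j+2}$ are open, every point has a unique nearest center. The cluster of $c_j$ has between $1$ and $q-2$ points, and the other three clusters are strictly larger.*

*Proof of Theorem 2.* Call the points and centers of Lemma 4 the *main* ones. Let $b=n_0-4q+1$ and $k=b+4$. We add two kinds of centers, each joined to $h$ by a single edge, and extend distances along shortest paths.

- For $j=1,\dots,b$, the *outpost* $e_j$ is at distance $100\cdot4^{b-j}$ from $h$. We place $q-1$ new points at each outpost.
- The *decoys* are at distinct distances greater than $100\cdot4^b$ from $h$. We add so many that, with probability at least $1-\epsilon$, the initial solution consists of decoys only.

Now $n=n_0+b(q-1)=kq-1$, so $\lceil n/k\rceil=q$. The scanning order is $e_1,\dots,e_b,h,c_1,\dots,c_L$, followed by the decoys.

Suppose the initial solution consists of decoys. We claim that the first $k$ centers scanned, namely $e_1,\dots,e_b,h,c_1,c_2,c_3$, each replace a decoy.

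First, each of them blocks when it is scanned. When $e_j$ is scanned, every main point is at distance at least $4\,d(h,e_j)>3\,(d(h,e_j)+9)$ from the open centers. When $h$ is scanned, every main point is at distance at least $100>3\cdot9$ from them. The centers $c_1,c_2,c_3$ block by part 1 of Lemma 4, since no main point prefers an outpost or a decoy to $h$.

Second, each of these swaps closes a decoy. This is clear for the first swap. Once $e_1$ is open, every decoy has an empty cluster. Open outposts serve their own points. Open main centers have nonempty clusters, since by part 2 this is so even when all of $h,c_1,c_2,c_3$ are open. This proves the claim.

From now on, the solution consists of the outposts together with $h,c_j,c_{j+1},c_{j+2}$ for some $j$. Open centers do not block, and no point prefers a decoy to $h$. Hence the next swap occurs when $c_{j+3}$ is scanned, and $c_{j+3}$ blocks by part 1. Each outpost serves exactly $q-1$ points, so by part 2 the unique smallest cluster is that of $c_j$. The swap therefore replaces $c_j$ by $c_{j+3}$, and this continues forever.

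Finally, note that $k>5q>L$. Open all $L+1$ main centers and any $k-L-1$ outposts. No point prefers a decoy, and a closed outpost is preferred only by its own $q-1$ points. This solution is $1$-proportional. ∎

The same construction defeats the open-first variant if we take $b=n_0-3q+1$ and $k=b+3$. The open main centers are then $h,c_j,c_{j+1}$. Part 1 shows that $c_{j+2}$ blocks, and part 2 shows that $c_j$ is closed once $c_{j+2}$ has been opened. So the threshold in Corollary 1 is also tight.

### 3.1 Proof of Lemma 4

We first give an overview. Every swap helps more points than it hurts, so along a cycle some points must gain twice with no loss in between. We let a large group $G$ move from distance $9$ to $3$ and then to $1$. The difficulty is to send $G$ back to distance $9$, since Lemma 2 limits what one swap can do. We do this in rounds. In each round, $G$ is captured at distance $2u-3$ and released at distance $4u-3$, while $u$ increases slowly from $2$ to $3$. The slack $3-\rho$ pays for this increase.

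Every center that opens must later be closed, so it must lose some points to a later center. The number of points handed on in this way grows from round to round, and the double gain of $G$ absorbs the excess. We use two copies of $G$ that take turns.

#### 3.1.1 Step 1: Centers and Points

Choose a positive integer $T$ with $3-4/T>\rho$, and let $u_t=2+t/T$ for $t=0,\dots,T$.

**Centers.** We call $h$ the *hub*. Let $L=12(T+1)$. Divide the sequence $c_1,\dots,c_L$ into two consecutive *phases* $\sigma=0,1$. Divide each phase into consecutive *rounds* $t=0,\dots,T$ of six centers each. A center $c$ in round $t$ has scale $u(c)=u_t$, and its position in the round is $\operatorname{pos}(c)\in\{0,\dots,5\}$.

- The center in position $0$ is the *leader* $y^\sigma_t$. The other five are *helpers*.
- The helper in position $2$ is called $z^\sigma_t$.
- The last helper of phase $\sigma$ is called $w^\sigma$.

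For a helper $x$, we write $x^+$ and $x^-$ for the next and previous helper of the same phase, when they exist. Note that $x^+$ is one of the two centers following $x$.

**Points.** The points come in groups:

- a group $G^\sigma$ for each phase;
- a group $J^\sigma_t$ for each round of each phase;
- a group $A_x$ for each helper $x$;
- a group $P_x$ for each helper $x\notin\{w^0,w^1\}$.

The group $P_x$ with $x^+=w^\sigma$ is also called $Q^\sigma$. The table specifies a value $f(i,c)$ for each point $i$ and center $c$. The *default* applies to every center not listed, including the hub. No listed value exceeds the default.

| Group | Listed values | Default |
|---|---|---|
| $G^\sigma$ | $2u_t-3$ at $y^\sigma_t$ for each $t$; $\;4u(x)-3$ at each helper $x$ of phase $\sigma$; $\;3$ at $w^{1-\sigma}$ | $9$ |
| $J^\sigma_t$ | $u_t$ at $y^\sigma_t$ and $z^\sigma_t$; $\;3u_t+2u_s-6$ at $y^\sigma_s$ and $z^\sigma_s$ for each $s\ne t$ | $3u_t$ |
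| $A_x$ | $2$ at $x$ | $6$ |
| $P_x$, other than $Q^0,Q^1$ | $u(x^+)$ at $x$ and $x^+$ | $3u(x)$ |
| $Q^\sigma=P_x$ | $3$ at $x$ and $w^\sigma$; $\;7$ at every center of phase $1-\sigma$ | $9$ |

**Sizes.** Let $K=7(T+2)$ and $q=10(T+1)K$. Set $|G^\sigma|=q-7$ and $|J^\sigma_t|=7$. If $x$ is the $j$th helper of its phase, where $j\le5T+4$, set $|P_x|=jK$.

The *inheritance* $I(x)$ of a helper $x$ of phase $\sigma$ is the union of the following groups:

- $P_{x^-}$, if $x^-$ exists;
- if $x=z^\sigma_t$, every $J^\sigma_s$ whose value at $x$ is strictly below its default;
- if $x=w^\sigma$, the group $Q^{1-\sigma}$.

We choose $|A_x|$ so that
$$|A_x|+|I(x)|=q-7+\operatorname{pos}(x).\tag{1}$$
If $x\ne w^\sigma$ is the $j$th helper of phase $\sigma$, then $|I(x)|\le(j-1)K+7(T+1)=|P_x|-7$. Also $|P_x|\le q/2$. Therefore
$$|A_x|+|P_x|\ge q\qquad\text{and}\qquad|A_x|\ge q/2.\tag{2}$$
For $x=w^\sigma$ we have $|I(x)|=2(5T+4)K=q-2K$, so $|A_x|=2K-2\ge7$. There are $10T+8$ helpers satisfying (2), so $n_0\ge9q$. Clearly $q>L$.

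#### 3.1.2 Step 2: The Triangle Inequality

**Lemma 5.** *For any two distinct centers $c,c'$ there is a number $\delta(c,c')$ such that every point $i$ satisfies*
$$|f(i,c)-f(i,c')|\le\delta(c,c')\le f(i,c)+f(i,c').$$

*Proof.* We define $\delta$ according to the type of the pair.

| Type | Pair | $\delta$ |
|---|---|---|
| (a) | any two helpers $c,c'$ | $2\max\{u(c),u(c')\}$ |
| (b) | $y^\sigma_s$ and $y^\sigma_t$ | $2u_s+2u_t-6$ |
| (c) | $y^\sigma_s$ and a helper in round $t$ of phase $\sigma$ | $\max\{2u_s,\;4u_t-2u_s\}$ |
| (d) | $y^\sigma_s$ and $w^{1-\sigma}$ | $2u_s$ |
| (e) | any other pair | $8$ |

We always have $2\le\delta\le8$. Thus a difference of at most $2$, or a sum of at least $8$, needs no further check. We also use two facts.

- **(H)** If $c$ is a helper, then $\delta(c,c')\ge4$. Moreover, $\delta(c,c')\ge2u(c)$ unless the pair has type (d). For type (c), this holds because the two terms of the maximum average to $2u_t$.
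- **(L)** If $c$ is a leader, then $\delta(c,c')\ge2u(c)$ unless the pair has type (b).

We now check the two values of each group at $c$ and $c'$.

*Group $A_x$.* The sum is at least $8$. The difference is $0$ unless the pair contains $x$. In that case it is $4$, and (H) applies.

*Group $P_x$, other than $Q^0,Q^1$.* On the pair $\{x,x^+\}$, the difference is $0$ and the sum equals $\delta$. On any other pair the sum is at least $8$. The difference is nonzero only if the pair contains exactly one of $x,x^+$. It is then $3u(x)-u(x^+)\le2u(x)$. Fact (H) applies, because neither $x$ nor $x^+$ is $w^0$ or $w^1$.

*Group $Q^\sigma$.* If both values are $3$, then $\delta=6$. Otherwise the sum is at least $10$. For values $3$ and $7$, fact (H) gives $\delta\ge4$. For values $3$ and $9$, the second center is the hub or belongs to phase $\sigma$. The pair is then not of type (d), and (H) gives $\delta\ge6$. All other differences are at most $2$.

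*Group $G^\sigma$.* Suppose first that $c=y^\sigma_s$.

- For types (b) and (d), the sum equals $\delta$, and the difference is smaller than the sum.
- For type (c), the difference is $4u_t-2u_s\le\delta$. The sum $4u_t+2u_s-6$ exceeds both terms of the maximum.
- For type (e), one value lies in $[1,3]$, the other is $9$, and $\delta=8$.

Now suppose that neither center is a leader of phase $\sigma$. All values lie in $[5,9]$, except for the value $3$ at $w^{1-\sigma}$, so the sum is at least $8$. If the values differ, the smaller one is at a helper. If that helper is not $w^{1-\sigma}$, the difference is at most $4$, and (H) applies. If it is $w^{1-\sigma}$, the difference is at most $6$. The pair is not of type (d), so (H) gives $\delta\ge6$.

*Group $J^\sigma_t$.* Call $y^\sigma_t$ and $z^\sigma_t$ *near*. If both centers are near, the difference is $0$ and the sum is $2u_t=\delta$. If neither is near, both values lie in $[3u_t-2,3u_t]$, so the difference is at most $2$ and the sum at least $8$. Suppose then that $c$ is near and $c'$ is not.

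- If $c'$ is not listed, the sum is $4u_t\ge8$. The difference is $2u_t$, which is at most $\delta$ by (H) or (L).
- Otherwise $c'\in\{y^\sigma_s,z^\sigma_s\}$ for some $s\ne t$. The difference is $2u_t+2u_s-6$. This equals $\delta$ for type (b), and is at most $2u_t\le\delta$ for types (a) and (c). The sum is $4u_t+2u_s-6\ge6$. If $\delta>6$, then the type is (c), and $\delta$ is $4u_t-2u_s$ or $4u_s-2u_t$. The first is at most the sum because $4u_s\ge6$. The second is at most the sum because $6u_t\ge12\ge2u_s+6$. ∎

To remove ties, choose numbers $0=\eta_h<\eta_{c_L}<\dots<\eta_{c_1}$ and set
$$d(i,c)=f(i,c)+\eta_c.$$
We take these numbers small enough that each of the finitely many strict inequalities of the form $f(i,c)<f(i,c')$ or $\rho f(i,c)<f(i,c')$ remains true for $d$.

By Lemma 5, all points $i,i'$ and centers $c,c'$ satisfy
$$d(i,c)\le d(i,c')+d(i',c')+d(i',c).$$
Consider the complete bipartite graph between points and centers with edge lengths $d$. The inequality lets us replace any three consecutive edges of a path by one edge, so every edge is a shortest path. We use the shortest path metric of this graph.

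We may now compare distances using $f$, with the following rule: *the hub wins every tie, and of two tied centers in the same phase the later one wins.*

#### 3.1.3 Step 3: The Next Center Blocks

The next lemma proves part 1 of Lemma 4.

**Lemma 6.** *For each $j$, at least $q$ points $i$ satisfy $f(i,c)\ge(3-4/T)\,f(i,c_j)$ for all $c\in\{h,c_{j-3},c_{j-2},c_{j-1}\}$.*

*Proof.* For a given group, call its smallest value at these four centers the *old* value, and its value at $c_j$ the *new* value.

Suppose $c_j=y^\sigma_t$. We use the $q$ points of $G^\sigma\cup J^\sigma_t$. The three preceding centers have positions $3,4,5$, so $J^\sigma_t$ has old value $3u_t$ and new value $u_t$. If $t=0$, then $G^\sigma$ has old value $3$ and new value $1$. If $t\ge1$, it has new value $2u_t-3\ge1$ and old value
$$4u_{t-1}-3=4u_t-3-4/T\ge3(2u_t-3)-4/T\ge(3-4/T)(2u_t-3).$$

Suppose $c_j$ is a helper $x\notin\{w^0,w^1\}$. We use $A_x\cup P_x$, which has at least $q$ points by (2). The group $A_x$ has old value $6$ and new value $2$. The group $P_x$ has new value $u(x^+)\ge 2$ and old value $3u(x)\ge3u(x^+)-3/T$. This also holds for $P_x=Q^\sigma$, since the three centers preceding $x$ then belong to phase $\sigma$.

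Suppose $c_j=w^\sigma$. We use $A_{w^\sigma}\cup G^{1-\sigma}$, which has at least $7+(q-7)$ points. The two groups have old values $6$ and $9$, and new values $2$ and $3$. ∎

#### 3.1.4 Step 4: The Oldest Center Is Closed

The next lemma proves part 2 of Lemma 4.

**Lemma 7.** *When exactly $h,c_j,c_{j+1},c_{j+2}$ are open, the cluster of $c_j$ has exactly $q-7+\operatorname{pos}(c_j)$ points, and the other three clusters are larger.*

*Proof.* We first show that a helper $x\in\{c_j,c_{j+1}\}$ serves all of $A_x\cup I(x)$.

- The unique nearest center to $A_x$ is $x$.
- The smallest value of $P_{x^-}$ is attained at $x^-$ and $x$, and $x$ wins this tie.
- If $x=z^\sigma_t$, then every $J^\sigma_s$ has its default value at the other three open centers.
- If $x=w^\sigma$, then $Q^{1-\sigma}$ has value $7$ at $x$ and at the center preceding it, and $x$ wins this tie. Its value is $9$ at the hub and at the two centers following $x$.

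*The center $c_j$.* Let $\sigma$ be its phase. Since the hub wins ties, $c_j$ can only serve groups whose value at $c_j$ is below their default. There are three cases.

- Suppose $c_j=y^\sigma_t$. The possible groups are $G^\sigma$, the groups $J^\sigma_s$, and $Q^{1-\sigma}$. All but $G^\sigma$ have the same value at $c_{j+2}=z^\sigma_t$, so $c_j$ does not serve them. It does serve $G^\sigma$, since $2u_t-3<4u_t-3\le9$. Its cluster has $q-7$ points.
- Suppose $c_j$ is a helper $x\ne w^\sigma$. Outside $A_x\cup I(x)$, the possible groups are $P_x$, $G^\sigma$ and $Q^{1-\sigma}$. The group $P_x$ is served by $x^+$, which is open. The center $c_{j+1}$ belongs to phase $\sigma$, and the values of $G^\sigma$ and $Q^{1-\sigma}$ there are no larger than at $x$. So the cluster is exactly $A_x\cup I(x)$, and (1) gives its size.
- Suppose $c_j=w^\sigma$. Outside $A_{c_j}\cup I(c_j)$, the only possible group is $G^{1-\sigma}$. That group is served by $c_{j+1}=y^{1-\sigma}_0$, so (1) again gives the size.

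*The center $c_{j+1}$.* If it is a helper, then $\operatorname{pos}(c_{j+1})=\operatorname{pos}(c_j)+1$. Its cluster is therefore larger than that of $c_j$, by the first paragraph and (1). If it is a leader $y^\sigma_t$, then it serves the $q$ points of $G^\sigma\cup J^\sigma_t$. Indeed, these points prefer it to $h$ and $c_j$ by the proof of Lemma 6, and their values at $c_{j+2}$ are $4u_t-3$ and $3u_t$.

*The center $c_{j+2}$.* It serves at least $q$ points by Lemma 6.

*The hub.* It serves $A_x$ for every closed helper $x$, and hence at least $q$ points by (2). ∎

Every default is at most $9$, so every point is within distance $9$ of $h$. Lemma 4 is now proved.

### 3.2 The Case $\mathcal N=\mathcal M$

Making every point a feasible center offers the algorithm many new swaps. Near the threshold, none of them breaks the cycle.

**Claim 1.** *For $9/4\le\rho<3$, there are an instance with $\mathcal N=\mathcal M$, a scanning order and an initial solution from which Local Capture runs forever.*

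*Proof.* Let $a=L+3$. Multiply the size of every group in Section 3.1 by $a$, and place one extra point at each of the $L+1$ main centers. Add outposts as in the proof of Theorem 2, with $aq$ in place of $q$ and with $n_0$ counting all main points. Add no decoys, and make every point feasible. Start with one center at each outpost together with $h,c_{L-2},c_{L-1},c_L$. Scan $c_1,\dots,c_L$ first.

The extra points add fewer than $a$ to any cluster. Hence the swaps of Theorem 2 still occur, provided that no other point $p$ ever blocks. A point at an outpost shares its location with an open center, so it neither blocks nor belongs to any $S_p$. Suppose then that $p$ belongs to a group.

Let $i\ne p$ belong to a group other than $G^0$ and $G^1$, and let $\mu=\min_cf(i,c)$. The table shows that $\mu\le3$ and $d(i,h)\le3\mu$. Every path from $i$ to $p$ passes through a center, so $d(i,p)\ge\mu+1\ge\frac43\mu$. Thus $\rho\cdot d(i,p)\ge d(i,h)$, and $i\notin S_p$.

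A point of $G^0\cup G^1$ can lie in $S_p$ only if it is within distance $9/\rho\le4$ of $p$. At every main center, one of these two groups has value $9$, so the groups are at distance at least $10$ from each other. Hence $S_p$ meets at most one of them. Counting also $p$ and the extra points, we get $|S_p|\le a(q-7)+L+2<aq$. ∎

## 4 Recovering the Factor $1+\sqrt2$

In the cycle of Section 3, centers lose points to newcomers that are only marginally closer, and this is what causes them to be closed. We can prevent this by moving a point's support only when it takes part in a complaint.

> **Algorithm 2: Local Capture with Pledges**
>
> 1. Start from any solution $X$, with no point pledged to any center.
> 2. Scan $\mathcal M$ in order. Whenever the scanned center $y$ blocks $X$:
>    - every point of $S_y$ withdraws any earlier pledge and pledges to $y$;
>    - choose $x^*\in X$ with the fewest remaining pledges, and cancel those pledges;
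>    - set $X\gets(X\setminus\{x^*\})\cup\{y\}$.
> 3. Repeat Step 2 until a scan changes nothing, and return $X$.

The distance estimate in the next proof is the one used for Greedy Capture in [5], applied here to two centers that are open at the same time.

**Theorem 3.** *Algorithm 2 always terminates if $\rho\ge1+\sqrt2$. For $1\le\rho<1+\sqrt2$, it can run forever when ties are resolved by closing the oldest center.*

*Proof.* Let $\rho\ge1+\sqrt2$, and suppose for a contradiction that a run is infinite. The *radius* of a swap that opens $y$ is $\max_{i\in S_y}d(i,y)$. Only finitely many radii are possible. Let $r^*$ be the smallest one that occurs infinitely often, and consider the run after the last swap of smaller radius.

We claim that a center $y$ opened by a swap of radius $r^*$ is never closed. It starts with at least $q$ pledges, whereas a center being closed has at most $(n-q)/k<q$. So if $y$ is closed, some point $i$ with $d(i,y)\le r^*$ must move its pledge to a center $z$, at a swap that begins with $y$ open. Then $d(i,z)<r^*/\rho$. Let $r$ be the radius of this swap, attained at $j\in S_z$. Since $y$ is open,
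$$\rho r<d(j,y)\le d(j,z)+d(z,i)+d(i,y)\le r+r^*/\rho+r^*.$$
Hence $r<\frac{\rho+1}{\rho(\rho-1)}\,r^*\le r^*$, which contradicts the choice of $r^*$. This proves the claim. But infinitely many swaps have radius $r^*$, and at most $k$ centers can stay open forever. So the run is finite.

For the second statement, let $\alpha=1+\sqrt2$, so that $\alpha^2=2\alpha+1$. Place centers $c_0,\dots,c_5$ around a circle, with arcs of length $\alpha+1$ between neighbors, and measure distances along the circle. On the arc from $c_t$ to $c_{t+1}$, place a point $p_t$ at distance $1$ from $c_{t+1}$ (indices are modulo $6$). Let $k=3$, so that $q=2$.

When $c_{t-2},c_{t-1},c_t$ are open, $c_{t+1}$ reduces the distance of $p_t$ from $\alpha$ to $1$ and that of $p_{t+1}$ from $\alpha^2$ to $\alpha$. It helps no other point. So it blocks for every $\rho<\alpha$, and exactly these two points pledge to it.

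Start from $c_0,c_1,c_2$, listed from oldest to newest, and scan in the order $c_3,c_4,c_5,c_0,c_1,c_2$. At each swap, the surviving initial centers have no pledges and every other center of $X$ retains exactly one. The oldest center is therefore always closed, and the solution rotates forever. ∎

## 5 Conclusion and Open Directions

We have determined when Local Capture is guaranteed to converge in general metrics. For $\rho\ge3$ it stops after a nearly linear number of swaps. For every smaller $\rho$ it can cycle, even though $\rho$-proportional solutions always exist from $\rho=1+\sqrt2$ onward. Counting pledges in place of cluster sizes removes this gap.

Several questions remain. We do not know whether Algorithm 2 makes polynomially many swaps at $\rho=1+\sqrt2$. The cycle of Theorem 2 uses a general metric, a large $k$ and a particular scanning order. What is the threshold in Euclidean space, where the experiments of [5] were run, or for a fixed $k$? Does it drop if the algorithm always grants the strongest complaint? Finally, can any rule for choosing the center to close guarantee convergence below $1+\sqrt2$? Such a rule would improve the existence bound of [5].
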